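\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{thrm}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{deffn}{Definition}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The Exact Almost Sure Regret of Learning to Control Continuous-Time Linear-Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines the smallest almost sure growth of regret, including its leading constant, for linear stochastic differential equations with unknown drift and quadratic cost. We construct an extrapolated certainty equivalent policy for which $\limsup_{T}\Reg(T)/\sqrt{T\log\log T}=\sqrt{8q}\,\|\Sigma^{1/2}PC\|$ almost surely, on every stabilizable system with full-rank noise. Here $q$ is the number of inputs, $P$ solves the Riccati equation, $\Sigma$ is the optimal stationary covariance, and $C$ is the noise matrix. The policy needs no horizon, initial stabilizer, or parameter bound. Conversely, on Lebesgue-almost every system, any given policy has almost surely at least this upper limit. We also show that the optimal almost sure rate is incompatible with regret of order $\sqrt T$ in probability.
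\end{abstract}

\section{Introduction}
Regulating a linear diffusion under a quadratic cost is a basic problem of stochastic control. When the drift matrices are unknown, the controller has to learn them from the trajectory it is steering. The extra cost of doing so is the regret. Since only one trajectory is ever run, it is natural to ask how slowly the regret can grow along that trajectory, with probability one.

In \emph{discrete time}, the square-root scale is well understood \cite{AS,SF,ZS,Liu}. Wang and Janson compute the exact asymptotics of one certainty equivalent policy \cite{WJ1} and obtain regret of order $\sqrt T$ in probability \cite{WJ2}. Lu and Mo obtain $\sqrt T$ times a power of $\log T$ almost surely, given a stabilizing feedback, and suggest $\sqrt T$ as the optimal almost sure rate \cite{LM}. A sharp minimax constant for \emph{expected} regret was recently found in a scalar model without state dynamics \cite{Gr}. In \emph{continuous time}, early work proves optimality of the average cost \cite{DGP}, and finite-time guarantees are now available with \cite{ZLZ} and without \cite{HF} an initial stabilizer. The result closest to ours is that of Faradonbeh \cite{F22} (see also \cite{FF}). For $p$ states and $q$ inputs, it bounds the regret of randomized certainty equivalence by $\Oh((p+q)^2\sqrt T\log T)$ almost surely, assuming that every feedback applied is stabilizing. To our knowledge, the optimal almost sure rate has not been identified in either setting.

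We settle this question in the model of \cite{F22}. The optimal rate is $\sqrt{T\log\log T}$, and we find the optimal constant. Compared with \cite{F22}, our policy replaces $\log T$ by $\sqrt{\log\log T}$, replaces $(p+q)^2$ by $\sqrt{8q}$ times an explicit operator norm, and removes the stability assumption. A lower bound for arbitrary policies shows that neither the rate nor the constant can be improved, except on a null set of systems.

The main new device is to \emph{extrapolate} successive certainty equivalent gains, so that the average of all past gains equals the newest estimate. The converse rests on an iterated logarithm lower bound that holds for any adaptively chosen input. Several ingredients are borrowed. Diminishing excitation is classical \cite{DGP}, supervision of the state by a growing threshold appears in \cite{WJ1,LM}, and stabilization by searching a dense set of gains is due to M{\aa}rtensson \cite{Ma}. The role of perturbations that leave the closed loop unchanged goes back to \cite{Po}, and the conversion of a low-regret policy into an estimator is used in \cite{SF,ZS}. We also use Bayesian embedding \cite{Ku} and the method of mixtures \cite{PLS}.

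Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:algo} describes the policy, and Section~\ref{sec:results} states the results. All proofs are in the appendices.

\section{Problem Formulation: Regret Along a Single Trajectory}\label{sec:problem}
The state $x_t\in\R^p$ and the input $u_t\in\R^q$ satisfy
\begin{equation}\label{eq:dyn}
\dd x_t=(Ax_t+Bu_t)\,\dd t+C\,\dd\W_t,
\end{equation}
where $x_0$ is fixed and $\W$ is a standard Brownian motion in $\R^p$. The matrices $\theta=[A,B]$ and $C$ are unknown. The running cost is $x^\top Qx+u^\top Ru$, with $Q,R$ known and positive definite. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. We keep the two standing assumptions of \cite{F22}.

\begin{assump}\label{as:stab}
The pair $\theta$ is stabilizable: $A+BL$ is Hurwitz for some $L\in\R^{q\times p}$.
\end{assump}
\begin{assump}\label{as:noise}
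The matrix $C\in\R^{p\times p}$ is invertible.
\end{assump}

A \emph{policy} specifies $u_t$ as a progressively measurable functional of the state path and of an independent random seed. We require only that, for each $\theta\in\R^{p\times(p+q)}$, equation \eqref{eq:dyn} has a weak solution on $[0,\infty)$ with $u$ almost surely locally square integrable. Its law is denoted by $\PP_\theta$.

\begin{deffn}
For stabilizable $\theta$, let $P=P(\theta)$ be the positive definite solution of
\[
A^\top P+PA-PBR^{-1}B^\top P+Q=0.
\]
Put $K=K(\theta)=-R^{-1}B^\top P$ and $D=A+BK$. Let $\Sigma$ solve $D\Sigma+\Sigma D^\top+CC^\top=0$, and define
\[
U=\Sigma^{1/2}PC,\qquad \sigma=\sigma(\theta)=\|U\|.
\]
\end{deffn}

It is classical that $P$ exists uniquely, that $D$ is Hurwitz, and that $u=Kx$ minimizes the long-run average cost. In particular, $\Sigma$ is positive definite and $U$ is invertible. Let $x^\star_t$ and $u^\star_t=Kx^\star_t$ be the optimal trajectory, driven by the same noise from the same initial state. As in \cite{F22}, the regret is
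\[
\Reg(T)=\int_0^T\left(x_t^\top Qx_t+u_t^\top Ru_t-x_t^{\star\top}Qx^\star_t-u_t^{\star\top}Ru^\star_t\right)\dd t.
\]
The substitution $u\mapsto R^{1/2}u$, $B\mapsto BR^{-1/2}$ preserves $P$, $\Sigma$, the regret, and null sets of parameters. We therefore take $R=I$ from now on, and write
\[
\phi(T)=\sqrt{T\log\log T},\qquad v_t=u_t-Kx_t,\qquad J_T=\int_0^T|v_t|^2\,\dd t.
\]

\section{Extrapolated Certainty Equivalent Policy: Algorithm and Intuition}\label{sec:algo}
We begin with an informal calculation that motivates the design. To leading order the regret equals $J_T$. Regressing the input on the state over $[0,T]$ gives an average gain $\overline K$, and splits $J_T$ into the residual energy and a term close to $T|(\overline K-K)\Sigma^{1/2}|^2$. Only the residual is informative about $B$. If it has energy $\lambda$ in each input direction, the law of the iterated logarithm suggests that, at the least favorable times, $J_T$ is at least
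\begin{equation}\label{eq:heur}
q\lambda+2\sigma^2\,T\log\log T/\lambda .
\end{equation}
The minimum is $\sqrt{8q}\,\sigma\phi(T)$, attained at $\lambda=\sigma\sqrt{2/q}\,\phi(T)$.

To reach \eqref{eq:heur}, the average of the \emph{past} gains must be as accurate as the \emph{present} estimate. So the policy should compensate for its earlier errors, by overshooting whenever the estimate moves. Overshooting has a cost of its own. However, the movements of the estimate and its final error draw on one common budget of Gaussian fluctuation, and the movements turn out to be charged at no more than half the price. They therefore do not raise the upper limit.

We now define the policy. It operates in \emph{slots} of unit length. Episode $n\ge0$ consists of the slots numbered $\tau_n+1,\dots,\tau_{n+1}$, where $\tau_0=0$, $\tau_1=h_0=1$, and
\begin{equation}\label{eq:episodes}
\tau_{n+1}=\tau_n+h_n,\qquad h_n=\lceil\delta_n\tau_n\rceil,\qquad \delta_n=(\log(n+2))^{-1/2}\qquad(n\ge1).
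\end{equation}
In each slot of episode $n$ the input is $u=K_nx+\eta$. At time $s\in[0,1]$ within the slot, the probing signal is
\begin{equation}\label{eq:probe}
\eta(s)=a_n\sqrt2\,\big(\cos(2\pi l\,\tau_{n+1}s)\big)_{l=1}^{q},\qquad\text{so that}\qquad\int_0^1\eta\eta^\top\dd s=a_n^2I.
\end{equation}
Let $\int_{[n]}$ denote integration over the slots of episode $n$, and $\int_{<n}$ over those of all earlier episodes. With $\Lambda_n=\sum_{j<n}a_j^2h_j$ and $X_n=\int_{<n}xx^\top\dd t$, the estimate $\widehat\theta_n=[\widehat A_n,\widehat B_n]$ is
\begin{equation}\label{eq:est}
\widehat B_n=\frac1{\Lambda_n}\int_{<n}\dd x\,\eta^\top,\qquad
\widehat A_n=\left(\int_{<n}(\dd x-\widehat B_nu\,\dd t)\,x^\top\right)X_n^{-1}.
\end{equation}
The quadratic variation of $x$ over the first slot equals $CC^\top$. Hence $X_n$ is almost surely invertible, and the policy can evaluate the function $\sigma(\cdot)$, which depends on $C$ only through $CC^\top$.

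If the state is too large between two slots, learning is suspended for a \emph{rescue}. Fix a sequence $L_1,L_2,\dots$ in which every rational $q\times p$ matrix occurs infinitely often. In trial $i=1,2,\dots$ of a rescue, the feedback $u=L_ix$ is applied for $1+|z|$ time units, where $z$ is the state at the start of the trial. The rescue stops after the first trial that ends with $|x|\le1$. Its data are discarded.

\begin{algorithm}[H]
\caption{Extrapolated Certainty Equivalent Policy}\label{algo}
\begin{algorithmic}[1]
\State Set $\widehat K_0=K_0=0$ and $a_0=1$.
\For{$n=0,1,2,\dots$}
\If{$n\ge1$}
\State Compute $\widehat\theta_n$ by \eqref{eq:est}. If it is not stabilizable, set $\widehat K_n=0$ and $\widehat\sigma_n=1$.
\State Otherwise, set $\widehat K_n=K(\widehat\theta_n)$, and let $\widehat\sigma_n$ be the point of $[1/n,n]$ nearest to $\sigma(\widehat\theta_n)$.
\State Set
\begin{equation}\label{eq:gain}
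K_n=\frac{\tau_{n+1}\widehat K_n-\tau_n\widehat K_{n-1}}{h_n},\qquad
a_n^2=\widehat\sigma_n\sqrt{\frac{\log(n+2)}{2q\,\tau_n}}.
\end{equation}
\State If $\|K_n\|>\log(n+2)$, replace $K_n$ by $0$.
\EndIf
\For{each of the $h_n$ slots of episode $n$}
\State If $|x|>n+1$, run a rescue.
\State Apply $u=K_nx+\eta$ for one unit of time.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

In the absence of truncation, \eqref{eq:gain} telescopes to $\tau_{n+1}^{-1}\sum_{j\le n}h_jK_j=\widehat K_n$. This is the averaging property sought above.

\section{Performance Analysis: Matching Regret Bounds}\label{sec:results}
Our first result gives the exact almost sure growth of the regret of Algorithm~\ref{algo}. Stability of the closed loop is proved along the way.

\begin{thrm}\label{thm:upper}
For every system satisfying Assumptions~\ref{as:stab} and~\ref{as:noise}, Algorithm~\ref{algo} almost surely spends a finite total time in rescues, and
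\[
\limsup_{T\to\infty}\frac{\Reg(T)}{\sqrt{T\log\log T}}=\sqrt{8q}\,\big\|\Sigma^{1/2}PC\big\|\qquad\text{almost surely.}
\]
\end{thrm}

The next result shows that no policy does better, even if it knows $C$.

\begin{thrm}\label{thm:lower}
Fix $Q$, $x_0$, an invertible $C$, and any policy. For Lebesgue-almost every stabilizable $\theta$,
\[
\limsup_{T\to\infty}\frac{\Reg(T)}{\sqrt{T\log\log T}}\ge\sqrt{8q}\,\big\|\Sigma^{1/2}PC\big\|\qquad\PP_\theta\text{-almost surely.}
\]
\end{thrm}

An exceptional set is unavoidable, since the policy $u=K(\theta_0)x$ has zero regret at $\theta_0$. On the other hand, Theorem~\ref{thm:lower} covers policies designed for an arbitrarily small ball of parameters. Such prior knowledge thus has no effect on the optimal constant. For $p=q=1$, that constant is $2PC^2(A^2+B^2Q)^{-1/4}$.

Algorithm~\ref{algo} spends probing energy of order $\phi(T)$, so its regret is not of order $\sqrt T$ in probability, the criterion of \cite{WJ2}. This is forced by its almost sure rate.

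\begin{thrm}\label{thm:tradeoff}
In the setting of Theorem~\ref{thm:lower}, the following holds for Lebesgue-almost every stabilizable $\theta$. If $\limsup_T\Reg(T)/\phi(T)<\infty$ holds $\PP_\theta$-almost surely, then $\Reg(T)/\sqrt T$ is not bounded in $\PP_\theta$-probability as $T\to\infty$.
\end{thrm}

These statements are asymptotic. The state dimension does not appear explicitly in the constant because the largest excursions of the error occur along a single direction. One should expect such excursions to dominate only when $\log\log T$ is large compared with $pq$. So there is no conflict with the dimension dependence of expected regret found in \cite{SF}.

\section{Concluding Remarks and Future Work}
We identified the optimal almost sure regret of continuous-time linear-quadratic control with unknown drift, and attained it with no prior knowledge of the system. The policy differs from the randomized one in \cite{F22}, whose exact regret we do not determine.

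Several questions remain. Our probing frequency grows with time, which decouples the estimation of $B$ from that of $A$. We have not proved that the constant is attainable with bounded bandwidth, nor the analogous result in discrete time. The rescues have finite cost almost surely, but we claim no moment bound for that cost. It would be useful to combine extrapolation with quantitative stabilization methods such as those of \cite{HF}.

\appendices
\section*{Outline of the Appendices}
Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}, and Appendix~\ref{app:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:tradeoff}. The lemmas they rely on are collected in Appendix~\ref{app:aux}. Asymptotic statements hold almost surely, and implied constants may be random.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $\phi_n=\sqrt{\tau_n\log(n+2)}$. From \eqref{eq:episodes},
\begin{equation}\label{eq:growth}
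h_n\sim\delta_n\tau_n,\qquad \log\tau_n\sim\frac n{\sqrt{\log n}},\qquad \phi(\tau_n)\sim\phi_n,\qquad \phi_{n+1}-\phi_n\sim\frac{\delta_n\phi_n}2 .
\end{equation}
We write $\Ot(b_n)$ for $\Oh(n^cb_n)$ with some constant $c$. Note that $n^c=\tau_n^{o(1)}$. The clipping of $\widehat\sigma_n$ ensures that $a_n=\Ot(\tau_n^{-1/4})$, $\Lambda_n=\Ot(\tau_n^{1/2})$ and $\Lambda_n^{-1}=\Ot(\tau_n^{-1/2})$.

\emph{Step 1: Bounds that do not require stability.}
By Lemma~\ref{lem:rescue}, every slot starts at a finite stopping time. The noise increment $\W^k(s)$, $0\le s\le1$, in slot $k$ is therefore a Brownian motion independent of the preceding history. By the Borel--Cantelli lemma, $\sup_s|\W^k(s)|=\Oh(\sqrt{\log k})$, which is $\Oh(\sqrt n)$ in episode $n$. Each slot of that episode starts with $|x|\le n+1$ and has $\|K_n\|\le\log(n+2)$. Gronwall's inequality gives
\begin{equation}\label{eq:crude}
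|x|+|u|=\Ot(1)\quad\text{uniformly over the slots of episode }n.
\end{equation}

Within a slot, let $\zeta(s)=\int_0^s\eta$. Then $\zeta(0)=\zeta(1)=0$, so $\int_0^1x\eta^\top\dd s=-\int_0^1\dd x\,\zeta^\top$. Moreover, $\tau_{n+1}\zeta/a_n$ is deterministic and uniformly bounded. The drift part of the last integral is thus $\Ot(a_n/\tau_{n+1})$ by \eqref{eq:crude}. Its noise part is $a_n/\tau_{n+1}$ times a centered Gaussian matrix of bounded variance, and obeys the same bound by Borel--Cantelli. Summing over the slots,
\begin{equation}\label{eq:cross}
\int_{[n]}x\eta^\top\dd t=\Ot(\tau_n^{-1/4}).
\end{equation}

Next, apply It\^o's formula to $f(s)xx^\top$ in a slot, with $f(s)=s(1-s)$:
\[
0=\int_0^1f'xx^\top\dd s+\int_0^1f\,(x\,\dd x^\top+\dd x\,x^\top)+\tfrac16CC^\top .
\]
Sum over the first $\tau_n$ slots. By \eqref{eq:crude} and Lemma~\ref{lem:classical}(a), the matrix of martingale terms is $\Ot(\tau_n^{1/2})$. Applying Cauchy--Schwarz to the drift terms, we get, uniformly over unit vectors $e$,
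\[
\tfrac16\tau_n|C^\top e|^2\le e^\top X_ne+\Ot(1)\sqrt{\tau_n\,e^\top X_ne}+\Ot(\tau_n^{1/2}).
\]
Since $C$ is invertible, this shows that $\|X_n^{-1}\|=\Ot(\tau_n^{-1})$.

\emph{Step 2: Estimation errors.}
Define
\[
G_j=\frac1{a_j\sqrt{h_j}}\int_{[j]}\dd\W\,\eta^\top,\qquad
S_n=\sum_{j<n}\sqrt{\Lambda_{j+1}-\Lambda_j}\;G_j,\qquad M_n=\frac{S_n}{\Lambda_n}.
\]
By \eqref{eq:probe}, $G_j$ is a standard Gaussian $p\times q$ matrix. It is independent of the history before episode $j$, which determines $a_j$. Cauchy--Schwarz gives $|M_n|^2\le\Lambda_n^{-1}\sum_{j<n}|G_j|^2$, so $M_n=\Ot(\tau_n^{-1/4})$.

Write $\Delta^A_n=\widehat A_n-A$ and $\Delta^B_n=\widehat B_n-B$. Substituting \eqref{eq:dyn} into \eqref{eq:est} yields
\[
\Lambda_n\Delta_n^B=CS_n+\sum_{j<n}(A+BK_j)\int_{[j]}x\eta^\top\dd t .
\]
The last sum is bounded, by \eqref{eq:cross}. Hence
\begin{equation}\label{eq:Berr}
\Delta^B_n=CM_n+\Ot(\tau_n^{-1/2})=\Ot(\tau_n^{-1/4}).
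\end{equation}
Similarly, using $u=Kx+v$,
\begin{equation}\label{eq:Aerr}
(\Delta^A_n+\Delta^B_nK)X_n=C\int_{<n}\dd\W\,x^\top-\Delta^B_n\int_{<n}vx^\top\dd t .
\end{equation}
The first integral is $\Ot(\tau_n^{1/2})$ and the second is $\Ot(\tau_n)$. Therefore $\widehat\theta_n-\theta=\Ot(\tau_n^{-1/4})$.

By Lemma~\ref{lem:riccati}, $\widehat\theta_n$ is eventually stabilizable, $\widehat\sigma_n\to\sigma$, and $\widehat K_n-K=\Ot(\tau_n^{-1/4})$. Since $\tau_n/h_n\le\delta_n^{-1}$, the truncation of $K_n$ is eventually inactive and $K_n-K=\Ot(\tau_n^{-1/4})$. So $v=\Ot(\tau_n^{-1/4})$ in the slots of episode $n$. The second integral in \eqref{eq:Aerr} is then $\Ot(\tau_n^{3/4})$, which improves the bound to $\Delta^A_n+\Delta^B_nK=\Ot(\tau_n^{-1/2})$. Lemma~\ref{lem:riccati} and \eqref{eq:Berr} now give $\Sigma^{1/2}(\widehat K_n-K)^\top=-UM_n+\Ot(\tau_n^{-1/2})$. Consequently,
\begin{equation}\label{eq:Kerr}
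\Sigma^{1/2}(K_n-K)^\top=-UY_n+\Ot(\tau_n^{-1/2}),\qquad
Y_n=\frac{\tau_{n+1}M_n-\tau_nM_{n-1}}{h_n}=\Ot(\tau_n^{-1/4}).
\end{equation}
Also, $\widehat\sigma_n\to\sigma$ and \eqref{eq:growth} give $a_n^2h_n\sim\sigma\sqrt{2/q}\,(\phi_{n+1}-\phi_n)$, whence
\begin{equation}\label{eq:Lambda}
\Lambda_n\sim\lambda_n:=\sigma\sqrt{2/q}\;\phi_n,\qquad \Lambda_{n+1}-\Lambda_n\sim\delta_n\Lambda_n/2 .
\end{equation}

\emph{Step 3: Stability and reduction of the regret.}
Because $D^\top P+PD$ is negative definite, $e^D$ is a strict contraction in the norm $(x^\top Px)^{1/2}$. The same holds for $e^{A+BK_n}$, uniformly in large $n$. If slot $k$ starts from $z$, the state at time $s$ in it is $e^{(A+BK_n)s}z+\Oh(\sqrt{\log k})$. The next slot starts either where this one ends or in the unit ball. Iterating the contraction gives $|x|=\Oh(\sqrt{\log k})=\Oh(\sqrt n)$ throughout slot $k$.

The threshold $n+1$ is therefore exceeded only finitely often, and the total rescue time is finite. So episode $n$ ends at a time $t_n=\tau_{n+1}+\Oh(1)$, and $|x_T|^2=\Oh(\log T)$. Lemma~\ref{lem:regret} gives $\Reg(T)=(1+o(1))J_T+\Oh(\log T)$. As $J$ is nondecreasing and $\phi(t_{n-1})\sim\phi(t_n)\sim\phi_n$, it suffices to compute $\limsup_nJ_{t_n}/\phi_n$.

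Let $X=\int_{[n]}xx^\top\dd t$. Since $\dd x=(Dx+Bv)\dd t+C\dd\W$, It\^o's formula for $xx^\top$ over episode $n$ gives $DX+XD^\top+h_nCC^\top=\Ot(\tau_n^{3/4})$. Hence $X/h_n\to\Sigma$. Together with \eqref{eq:probe} and \eqref{eq:cross}, this shows
\[
\int_{[n]}|v|^2\dd t=qa_n^2h_n+(1+o(1))\,h_n|\Sigma^{1/2}(K_n-K)^\top|^2+o(1).
\]
Inserting \eqref{eq:Kerr} produces an error $\Ot(\tau_n^{1/4})$ per episode. Summing and using \eqref{eq:Lambda},
\[
J_{t_n}=\sqrt{2q}\,\sigma\phi_n+(1+o(1))\sum_{j=2}^nh_j|UY_j|^2+o(\phi_n).
\]
The theorem is thus reduced to
\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}\frac1{\phi_n}\sum_{j=2}^nh_j|UY_j|^2=\sqrt{2q}\,\sigma .
\end{equation}

\emph{Step 4: The upper bound in \eqref{eq:goal}.}
For $0<s<t$ and matrices $y,z$, expanding the squares verifies
\begin{equation}\label{eq:identity}
\frac{|ty-sz|^2}{t-s}=t|y|^2-s|z|^2+\frac{st}{t-s}|y-z|^2 .
\end{equation}
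We use this identity once for elapsed time and once for probing energy. Put
\[
Z_j=\frac{\Lambda_{j-1}\Lambda_j}{\Lambda_j-\Lambda_{j-1}}|M_j-M_{j-1}|^2,\qquad
w_j=\frac{\tau_j\tau_{j+1}}{h_j}\cdot\frac{\Lambda_j-\Lambda_{j-1}}{\Lambda_{j-1}\Lambda_j}\sim\frac{\tau_j}{2\Lambda_j},
\]
where the equivalence follows from \eqref{eq:growth} and \eqref{eq:Lambda}. Taking $(s,t)=(\tau_j,\tau_{j+1})$ in \eqref{eq:identity} and summing,
\begin{equation}\label{eq:tele}
\sum_{j=2}^nh_j|Y_j|^2=\tau_{n+1}|M_n|^2-\tau_2|M_1|^2+\sum_{j=2}^nw_jZ_j .
\end{equation}
Taking $(s,t)=(\Lambda_{j-1},\Lambda_j)$ gives $|G_{j-1}|^2=\Lambda_j|M_j|^2-\Lambda_{j-1}|M_{j-1}|^2+Z_j$. Thus, with $r=\lceil(\log n)^{3/4}\rceil$ and $i=n-r$,
\begin{equation}\label{eq:chi}
\chi_n:=\Lambda_n|M_n|^2+\sum_{j=i+1}^nZ_j=\frac{|S_i|^2}{\Lambda_i}+\sum_{j=i}^{n-1}|G_j|^2 .
\end{equation}
In Step 6 we prove that
\begin{equation}\label{eq:budget}
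\limsup_{n\to\infty}\chi_n/\log n\le2 .
\end{equation}

In particular $Z_j\le\chi_j=\Oh(\log j)$, so $w_jZ_j=\Oh(\phi_j)$. By \eqref{eq:growth}, the terms $j\le i$ of the last sum in \eqref{eq:tele} total $\Oh(\phi_i/\delta_i)$. This is $o(\phi_n)$, because $\phi_i/\phi_n\le(1+\delta_n)^{-r/2}$ and $r\delta_n\sim(\log n)^{1/4}$.

The sequence $\tau_j/\lambda_j$ is eventually increasing. So, for large $n$, all $i<j\le n$ satisfy $w_j\le\tau_{n+1}/\Lambda_n$. Therefore,
\[
\sum_{j=2}^nh_j|Y_j|^2\le\frac{\tau_{n+1}}{\Lambda_n}\chi_n+o(\phi_n)
\le\frac{2\phi_n^2}{\lambda_n}+o(\phi_n)=\frac{\sqrt{2q}}\sigma\,\phi_n+o(\phi_n).
\]
Since $|UY_j|\le\sigma|Y_j|$, the upper bound in \eqref{eq:goal} follows.

\emph{Step 5: The lower bound in \eqref{eq:goal}.}
Let $g$ be a unit right singular vector of $U$ for the singular value $\sigma$, and let $e$ be the first coordinate vector of $\R^q$. Applying \eqref{eq:identity} to the matrices $UM_j$ gives
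\[
\sum_{j=2}^nh_j|UY_j|^2\ge\tau_{n+1}|UM_n|^2-\Oh(1)\ge\sigma^2\tau_n\frac{(g^\top S_ne)^2}{\Lambda_n^2}-\Oh(1).
\]
Set $\eta=0$ during rescues. At the start of episode $n$, the local martingale $\int(\eta^\top e)\,g^\top\dd\W$ has value $g^\top S_ne$ and quadratic variation $\Lambda_n$. As $\Lambda_{n+1}/\Lambda_n\to1$ and $\log\log\Lambda_n\sim\log n$, Lemma~\ref{lem:classical}(b) gives $(g^\top S_ne)^2\sim2\Lambda_n\log n$ along a subsequence. With \eqref{eq:Lambda}, this is the required bound.

\emph{Step 6: Proof of \eqref{eq:budget}.}
Fix $\epsilon>0$. For each deterministic $F\in\R^{p\times q}$, successive conditioning gives $\E\exp(\tr(F^\top S_i)-|F|^2\Lambda_i/2)=1$. Average over $F$ with independent centered Gaussian entries of variance $1/(\epsilon\lambda_i)$:
\[
\E\left[\Big(1+\frac{\Lambda_i}{\epsilon\lambda_i}\Big)^{-pq/2}\exp\frac{|S_i|^2}{2(\Lambda_i+\epsilon\lambda_i)}\right]=1 .
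\]
On $\Omega_i=\{\lambda_i/2\le\Lambda_i\le2\lambda_i\}$ we have $\Lambda_i+\epsilon\lambda_i\le(1+2\epsilon)\Lambda_i$. Further, $G_i,\dots,G_{n-1}$ are independent of each other and of $(S_i,\Lambda_i)$, and
\[
\E\exp\frac{|G_j|^2}{2(1+2\epsilon)}=\Big(1+\frac1{2\epsilon}\Big)^{pq/2}.
\]
By \eqref{eq:chi} and Markov's inequality,
\[
\PP\big(\Omega_i\cap\{\chi_n>2(1+2\epsilon)^2\log n\}\big)\le(1+2/\epsilon)^{pq(r+1)/2}\,n^{-1-2\epsilon}.
\]
This is summable in $n$, since $r=o(\log n)$. By \eqref{eq:Lambda}, $\Omega_i$ holds for all large $i$. The Borel--Cantelli lemma and $\epsilon\downarrow0$ give \eqref{eq:budget}. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:tradeoff}}\label{app:lower}
Draw $\theta$ at random so that $C^{-1}\theta$ has independent standard Gaussian entries, and run the policy. Let $\PP$ be the joint law. The prior is equivalent to Lebesgue measure, so a $\PP$-almost sure statement holds $\PP_\theta$-almost surely for almost every $\theta$. Define
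\[
\G=\Big\{\theta\text{ is stabilizable and }\limsup_T\Reg(T)/\phi(T)<\infty\Big\}.
\]
For Theorem~\ref{thm:lower}, it suffices to prove the stated inequality almost surely on $\G$. Conditional laws below are always taken under $\PP$; we never condition on $\G$.

\emph{Step 1: From the regret to $J_T$.}
The optimal trajectory has cost $\Oh(T)$. On $\G$ the same is true of the policy, so $\int_0^T|x_t|^2\dd t=\Oh(T)$. By Lemma~\ref{lem:regret} and the monotonicity of $J$, uniformly in $t\ge T$,
\begin{equation}\label{eq:JR}
(1-o(1))J_T\le\Reg(t)+x_t^\top Px_t+\Oh(1).
\end{equation}
Average this over $t\in[T,(1+\epsilon)T]$. The average of $x_t^\top Px_t$ is $\Oh(1)$ for fixed $\epsilon$. Letting $T\to\infty$ and then $\epsilon\downarrow0$,
\begin{equation}\label{eq:JleR}
\limsup_T J_T/\phi(T)\le\limsup_T\Reg(T)/\phi(T)<\infty\qquad\text{on }\G.
\end{equation}
Lemma~\ref{lem:regret} then gives $\int_0^T|x_t-x_t^\star|^2\dd t=o(T)$. Hence $T^{-1}\int_0^Tx_tx_t^\top\dd t\to\Sigma$ on $\G$.

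\emph{Step 2: From the policy to an estimator of $B$.}
For $n\ge3$, let $T_n=\exp(n\log^2n)$ and $\epsilon_n=(\log n/T_n)^{1/4}$. Then $\phi(T_n)\sim\sqrt{T_n\log n}=T_n\epsilon_n^2$. Let $\F_n$ be generated by the seed and the path up to time $T_n$. With $y=[x^\top,u^\top]^\top$, define $\F_n$-measurable matrices $H_n,\overline K_n,\Gamma_n$ by the block factorization
\begin{equation}\label{eq:LDL}
V_n:=I+\int_0^{T_n}yy^\top\dd t=
\begin{bmatrix}I&0\\ \overline K_n&I\end{bmatrix}
\begin{bmatrix}H_n&0\\0&\Gamma_n\end{bmatrix}
\begin{bmatrix}I&\overline K_n^\top\\0&I\end{bmatrix}.
\end{equation}
Let $\mu_n>0$ be the least eigenvalue of $\Gamma_n$. Taking the trace of $[-K,I]V_n[-K,I]^\top$ gives the exact identity
\begin{equation}\label{eq:split}
J_{T_n}+|K|^2+q=\tr\Gamma_n+|(\overline K_n-K)H_n^{1/2}|^2 .
\end{equation}
On $\G$ we have $H_n/T_n\to\Sigma$, and therefore
\begin{equation}\label{eq:apriori}
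\overline K_n-K=\Oh(\epsilon_n),\qquad \mu_n=\Oh\big(\sqrt{T_n\log n}\big).
\end{equation}

By Lemma~\ref{lem:posterior} and \eqref{eq:LDL}, given $\F_n$, the rows of $C^{-1}[A+B\overline K_n,\;B]$ are independent Gaussian vectors with covariance $\operatorname{diag}(H_n^{-1},\Gamma_n^{-1})$. Let $\overline D_n$ be the conditional mean of $A+B\overline K_n$. Then $C^{-1}(A+B\overline K_n-\overline D_n)H_n^{1/2}$ is a standard Gaussian matrix, so it is $\Oh(\sqrt{\log n})$ by Borel--Cantelli. Thus, on $\G$,
\begin{equation}\label{eq:Dbar}
\overline D_n=A+B\overline K_n+\Oh(\epsilon_n^2)\longrightarrow D .
\end{equation}

If $\overline D_n$ is Hurwitz, let $\widetilde P_n$ solve
\[
\overline D_n^\top\widetilde P_n+\widetilde P_n\overline D_n+Q+\overline K_n^\top\overline K_n=0,
\]
and otherwise let $\widetilde P_n=I$. The estimator $\widetilde B_n=-\widetilde P_n^{-1}\overline K_n^\top$ is $\F_n$-measurable. The Riccati equation can be rewritten as
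\[
(A+B\overline K_n)^\top P+P(A+B\overline K_n)+Q+\overline K_n^\top\overline K_n=(\overline K_n-K)^\top(\overline K_n-K).
\]
Subtract the two equations and use \eqref{eq:apriori} and \eqref{eq:Dbar}. Since the Lyapunov operator of $D$ is invertible, $\widetilde P_n-P=\Oh(\epsilon_n^2)$ on $\G$. As $PB=-K^\top$, it follows that
\[
(\overline K_n-K)^\top=P(B-\widetilde B_n)+\Oh(\epsilon_n^2).
\]
Substitution into \eqref{eq:split} gives, on $\G$,
\begin{equation}\label{eq:Jlow}
J_{T_n}\ge q\mu_n+T_n\,|UC^{-1}(B-\widetilde B_n)|^2-o(\phi(T_n)).
\end{equation}

\emph{Step 3: Large errors occur infinitely often.}
Fix a deterministic unit vector $g\in\R^p$. Choose an $\F_n$-measurable unit eigenvector $e_n$ of $\Gamma_n$ for $\mu_n$, and put
\[
z_n=\sqrt{\mu_n}\;g^\top C^{-1}(B-\widetilde B_n)e_n .
\]
Given $\F_n$, this variable is Gaussian with variance one. We select the sign of $e_n$ so that its conditional mean is nonnegative.

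First, $\PP(|z_n|\le n^{-2})\le n^{-2}$, so $|z_n|>n^{-2}$ eventually. On $\G$ we have $B-\widetilde B_n=\Oh(\epsilon_n)$, and hence $\mu_n^{-1}=\Oh(n^4\epsilon_n^2)$. Combining this with \eqref{eq:apriori} and $T_{n+1}/T_n\ge\exp(\log^2n)$, we obtain
\begin{equation}\label{eq:mugrow}
\mu_{n+1}\ge n\mu_n\quad\text{for all large }n,\text{ on }\G.
\end{equation}

Next, given $\F_{n+1}$, the variable $z_n$ is Gaussian with some mean $z_n'$ and with variance $\mu_ne_n^\top\Gamma_{n+1}^{-1}e_n\le\mu_n/\mu_{n+1}$. So the event
\[
\mathcal B_n=\{|z_n-z_n'|>1,\ \mu_{n+1}\ge n\mu_n\}
\]
has $\PP(\mathcal B_n\mid\F_{n+1})\le2e^{-n/2}$, and occurs finitely often. Let $b_n=\sqrt{2\log n}$, and let $\pi_n$ be the probability that a standard Gaussian exceeds $b_n$. Then $\pi_n$ is of order $1/(n\sqrt{\log n})$, so $\sum_n\pi_n=\infty$. Consider
\[
\mathcal E_n=\{z_n'\ge b_n-1\}\cup\{\mu_{n+1}<n\mu_n\}\in\F_{n+1}.
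\]
Since $\{z_n\ge b_n\}\subset\mathcal E_n\cup\mathcal B_n$, we have $\PP(\mathcal E_n\mid\F_n)\ge\pi_n-2e^{-n/2}$.

Let $\mathcal I_n\in\F_n$ be any events. Apply Lemma~\ref{lem:classical}(c) to $\mathcal I_n\cap\mathcal E_n$, and use \eqref{eq:mugrow} and the fact that $\mathcal B_n$ eventually fails. We conclude that, almost surely on $\G$,
\begin{equation}\label{eq:io}
\sum_n\pi_n\mathbf 1_{\mathcal I_n}=\infty\quad\Longrightarrow\quad \mathcal I_n\cap\{z_n\ge b_n-2\}\text{ occurs infinitely often.}
\end{equation}

\emph{Step 4: Proof of Theorem~\ref{thm:lower}.}
Let $\sigma_g=1/|U^{-\top}g|$. By Cauchy--Schwarz, $|U\xi|\ge\sigma_g|g^\top\xi|$ for every $\xi\in\R^p$. So \eqref{eq:Jlow} implies
\begin{equation}\label{eq:final}
J_{T_n}+o(\phi(T_n))\ge q\mu_n+\frac{\sigma_g^2T_nz_n^2}{\mu_n}\ge2\sigma_g\sqrt{qT_n}\,|z_n| .
\end{equation}
Taking $\mathcal I_n$ to be the whole space in \eqref{eq:io}, we get $\limsup_TJ_T/\phi(T)\ge\sqrt{8q}\,\sigma_g$ almost surely on $\G$. This holds simultaneously for a countable dense set of unit vectors $g$, over which $\sup_g\sigma_g=\|U\|$. Now \eqref{eq:JleR} gives the result. \qed

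\emph{Step 5: Proof of Theorem~\ref{thm:tradeoff}.}
For an integer $m\ge1$, take $\mathcal I_n=\{\mu_n\le m\sqrt{T_n}\}$. If the conclusion of \eqref{eq:io} held, the first inequality in \eqref{eq:final} would make $J_{T_n}$ at least of order $\sqrt{T_n}\log n$ infinitely often, contradicting \eqref{eq:JleR}. Hence $\sum_n\pi_n\mathbf 1_{\mathcal I_n}<\infty$ on $\G$. Since $q\mu_n\le J_{T_n}+\Oh(1)$ by \eqref{eq:split}, almost surely on $\G$,
\[
\sum_n\pi_n\mathbf 1\{J_{T_n}\le m\sqrt{T_n}\}<\infty\qquad\text{for every }m.
\]
For almost every $\theta$, this also holds $\PP_\theta$-almost surely on $\G$. Fix such a $\theta$ with $\PP_\theta(\G)=1$. Divide the $N$th partial sum by $\sum_{n\le N}\pi_n$ and apply bounded convergence, to obtain
\begin{equation}\label{eq:nottight}
\liminf_n\PP_\theta\big(J_{T_n}\le m\sqrt{T_n}\big)=0\qquad\text{for every }m.
\end{equation}

Suppose that $\PP_\theta(\Reg(t)>m\sqrt t)\le1/4$ for some $m$ and all large $t$. By Markov's inequality, with probability at least $1/2$, the set of $t\in[T,2T]$ with $\Reg(t)\le m\sqrt t$ has measure at least $T/2$. On that event, averaging \eqref{eq:JR} over this set gives $(1-o(1))J_T\le m\sqrt{2T}+\Oh(1)$. Thus $\liminf_T\PP_\theta(J_T\le2m\sqrt T)\ge1/2$, which contradicts \eqref{eq:nottight}. \qed

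\section{Auxiliary Results}\label{app:aux}
Lemma~\ref{lem:classical} records classical limit theorems. Lemma~\ref{lem:regret} relates the regret to $J_T$, and Lemma~\ref{lem:riccati} linearizes the optimal gain; related statements appear in \cite{FF} and \cite{SF}, respectively. Lemma~\ref{lem:rescue} shows that rescues end, and Lemma~\ref{lem:posterior} gives the posterior law of $\theta$.

\begin{lemm}\label{lem:classical}
Let $N$ be a real continuous local martingale with $N_0=0$. The following hold almost surely.

(a) $N_t^2=\Oh\big(1+\langle N\rangle_t\log(2+\langle N\rangle_t)\big)$.

(b) For every increasing sequence $t_n$ such that $s_n=\langle N\rangle_{t_n}\to\infty$ and $s_{n+1}/s_n\to1$, we have $\limsup_nN_{t_n}^2/(2s_n\log\log s_n)=1$.

(c) If $(\F_n)$ is a filtration and $\mathcal E_n\in\F_{n+1}$, then $\mathcal E_n$ occurs infinitely often exactly when $\sum_n\PP(\mathcal E_n\mid\F_n)=\infty$.
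\end{lemm}
\begin{proof}
By the Dambis--Dubins--Schwarz theorem, $N_t=\beta(\langle N\rangle_t)$ for a Brownian motion $\beta$. The law of the iterated logarithm gives (a). By Strassen's theorem, the functions $\beta(s\,\cdot)/\sqrt{2s\log\log s}$ on $[0,1]$, $s\ge3$, are almost surely equicontinuous. So the upper limit in the law of the iterated logarithm is unchanged along any sequence with $s_{n+1}/s_n\to1$, which gives (b). See \cite{RY} for these theorems. Part (c) is L\'evy's extension of the Borel--Cantelli lemmas \cite{Wi}.
\end{proof}

\begin{lemm}\label{lem:regret}
For any policy and any stabilizable $\theta$, there is $\kappa<\infty$ such that $\int_0^T|x_t-x_t^\star|^2\dd t\le\kappa J_T$ for all $T$, and
\[
\Reg(T)=(1+o(1))J_T-x_T^\top Px_T+x_T^{\star\top}Px_T^\star+\Oh(1).
\]
Moreover, $|x_T^\star|^2=\Oh(\log T)$ and $T^{-1}\int_0^Tx_t^\star x_t^{\star\top}\dd t\to\Sigma$.
\end{lemm}
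\begin{proof}
We have $x_t-x_t^\star=\int_0^te^{D(t-s)}Bv_s\dd s$, so Young's convolution inequality gives the first claim. The Riccati equation gives
\[
x^\top Qx+|u|^2+2x^\top P(Ax+Bu)=|u-Kx|^2 .
\]
Apply It\^o's formula to $x^\top Px$ and to $x^{\star\top}Px^\star$, and subtract:
\[
\Reg(T)=J_T-x_T^\top Px_T+x_T^{\star\top}Px_T^\star+2\int_0^T(x_t-x_t^\star)^\top PC\,\dd\W_t .
\]
The last term has quadratic variation $\Oh(J_T)$, so Lemma~\ref{lem:classical}(a) gives the second claim. The remaining claims are the standard growth bound and ergodic theorem for the stable Ornstein--Uhlenbeck process $x^\star$.
\end{proof}

\begin{lemm}\label{lem:riccati}
The stabilizable pairs form an open set, on which $P(\cdot)$ and $K(\cdot)$ are smooth and $\sigma(\cdot)$ is continuous. As $\Delta=[\Delta^A,\Delta^B]\to0$,
\[
K(\theta+\Delta)-K=-(\Delta^B)^\top P+\Oh\big(|\Delta^A+\Delta^BK|+|\Delta|^2\big).
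\]
\end{lemm}
\begin{proof}
Openness holds because Hurwitz matrices form an open set. The derivative of the Riccati equation in $P$ is the invertible map $X\mapsto D^\top X+XD$. The implicit function theorem gives the regularity claims, and shows that the derivative $\dot P$ in the direction $\Delta$ solves
\[
D^\top\dot P+\dot PD+(\Delta^A+\Delta^BK)^\top P+P(\Delta^A+\Delta^BK)=0 .
\]
Thus $\dot P=\Oh(|\Delta^A+\Delta^BK|)$, while $\dot K=-(\Delta^B)^\top P-B^\top\dot P$.
\end{proof}

\begin{lemm}\label{lem:rescue}
Under Assumptions~\ref{as:stab} and~\ref{as:noise}, every rescue ends in finite time almost surely.
\end{lemm}
\begin{proof}
Some rational $L$ makes $F=A+BL$ Hurwitz. A trial of $L$ started from $z$ ends in a conditionally Gaussian state. Its mean $e^{F(1+|z|)}z$ is bounded uniformly in $z$. Its covariance lies between the positive definite matrices $\int_0^1e^{Fs}CC^\top e^{F^\top s}\dd s$ and $\int_0^\infty e^{Fs}CC^\top e^{F^\top s}\dd s$. So each trial of $L$ ends in the unit ball with conditional probability bounded away from zero. Since $L$ recurs infinitely often and each trial has finite length, the claim follows.
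\end{proof}

\begin{lemm}\label{lem:posterior}
In the setting of Appendix~\ref{app:lower}, given $\F_n$, the rows of $C^{-1}\theta$ are independent Gaussian vectors with covariance $V_n^{-1}$.
\end{lemm}
\begin{proof}
Condition on the seed and put $\Xi=C^{-1}\theta$. The integral $\int_0^{T_n}|y|^2\dd t$ is finite almost surely under both $\PP_\theta$ and $\PP_0$. By the likelihood formula for processes of diffusion type \cite[Ch.~7]{LS}, these laws are then equivalent on $\F_n$, with
\[
\frac{\dd\PP_\theta}{\dd\PP_0}=\exp\left(\int_0^{T_n}(\Xi y)^\top C^{-1}\dd x-\frac12\int_0^{T_n}|\Xi y|^2\dd t\right).
\]
Multiply by the prior density, which is proportional to $e^{-|\Xi|^2/2}$. The exponent becomes $-\frac12\tr(\Xi V_n\Xi^\top)$ plus a linear function of $\Xi$, as claimed.
\end{proof}

\end{document}
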